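# Continuity and Smoothness of Canonicalized Models: A Proof by Gluing

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonicalized model achieves invariance by replacing each input with a fixed representative of its orbit and then applying a base function. Tahmasebi and Jegelka (2025) characterized the base functions for which such a model is continuous, or $k$ times continuously differentiable. We give short, self-contained proofs of both characterizations. For smoothness, we cover the input space by the translates of the closure of the set of representatives. Every point near $x$ shares a translate with $x$, so a single inequality treats all orders of differentiation, with no induction, subsequences, or index computations. The proof applies to every finite matrix group. It also shows that the necessity half of the published smoothness theorem needs a nondegeneracy condition on the representatives. We give a counterexample without this condition, and we prove the theorem for exactly those canonicalization schemes for which it is true.

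## 1 INTRODUCTION

Many learning problems have a target that is unchanged by a group of transformations. Canonicalization (Kaba et al., 2023) is an inexpensive way to build this symmetry into a model. One fixes a set $S$ containing one point of each orbit, lets $\pi$ send each input to its representative, and predicts with $f\circ\pi$ for some base function $f$. Sorting an array before passing it to a network is the standard example.

The map $\pi$ is often discontinuous, and for many actions this cannot be avoided (Dym et al., 2024). Tahmasebi and Jegelka (2025) therefore asked which base functions make the composition $f\circ\pi$ regular. Their answer consists of two theorems. For continuity (their Theorem 1), the values of $f$ must match at certain pairs of boundary points of $S$. For smoothness under a finite group (their Theorem 3), the derivatives must match as well.

Their proofs follow $\pi$ along convergent sequences. The continuity proof is prepared by a five-part proposition on the limit points of $\pi$, and it uses a lemma on nested closed sets and a uniform continuity argument. The smoothness proof is an induction on $k$ that starts from the continuity theorem. Each step extracts subsequences twice, once for the existence of the next derivative and once for its continuity, and relies on three auxiliary tensor identities.

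We instead remove $\pi$ from the smoothness problem. The closed sets $g^{-1}\overline S$, which we call *tiles*, cover the input space, and the tile $g^{-1}\overline S$ carries the smooth function $f\circ g$. The matching condition says that these functions have the same derivatives wherever tiles overlap. This gives a candidate for every derivative of $f\circ\pi$ before any limit is taken. Every point near $x$ lies in a tile that also contains $x$, so each Taylor remainder of the candidates *equals* a Taylor remainder of one of the finitely many functions $f\circ g$. No further estimate is needed.

Our contributions are the following.

- We prove the continuity theorem in one paragraph, with fewer assumptions on the space and the action.
- We prove the smoothness theorem by gluing, independently of the continuity theorem. We do not need the original assumption that the group consists of symmetric matrices.
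- We show that the necessity half of the smoothness theorem is false for some sets $S$, and we determine exactly which. Our proof covers all other sets, including every $S$ contained in the closure of its interior.

## 2 RELATED WORK

Canonicalization and frame averaging were developed as general routes to invariance by Kaba et al. (2023) and Puny et al. (2022). Dym et al. (2024) showed that a canonicalization preserves the continuity of every base function only if it is itself continuous, and they found topological obstructions to this. Sverdlov et al. (2026) relate such discontinuities to generalization bounds.

The closest work is Tahmasebi and Jegelka (2025). Both matching conditions are due to them, and theirs are the only earlier proofs we know. Our continuity proof keeps their idea of extracting a subsequence along which $\pi$ converges, and shows that the remaining apparatus can be dropped.

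The tools in our smoothness proof are classical. The gluing step is a differentiable form of the pasting lemma (Munkres, 2000). Discarding the pieces that are inactive at a point is a standard device for piecewise differentiable functions (Kuntz and Scholtes, 1994; Scholtes, 2012). Adams and Orbanz (2023) study invariant functions through tilings by a closed polytope in the crystallographic case. Whether the values of a function on a set determine its derivatives is an old question in Whitney's extension theory (Whitney, 1934; Glaeser, 1958; Izumi, 2003). Proposition 1 below is a routine application of that theory, and we claim no novelty for it.

## 3 PROBLEM STATEMENT

We first fix the setting and then describe the regularity question.

### 3.1 Preliminaries

Let a topological group $G$ act on a metric space $\mathcal X$, with $(g,x)\mapsto gx$ continuous. Let $S\subseteq\mathcal X$ meet every orbit in exactly one point, and let $\pi(x)$ be the point of $S$ in the orbit of $x$. The pair $(\pi,S)$ is a *canonicalization scheme*. Tahmasebi and Jegelka write $\mathcal X/G$ for $S$. The closure $\overline S$, interior $S^\circ$, and boundary $\partial S=\overline S\setminus S^\circ$ are taken in $\mathcal X$.

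We assume throughout that **$G$ is compact or $\overline S$ is compact**. The original setting also includes completeness and local compactness of $\mathcal X$, a Lipschitz action, and closed orbits. We use none of these.

**Definition 1.** The *canonicalized function* of a base function $f:\mathcal X\to\mathbb R$ is $F:=f\circ\pi$.

Thus $F=f$ on $S$, and $F\circ g=F$ for all $g\in G$. We state all results for a single base function. The statements for a class $\mathcal F$ follow by applying them to each $f\in\mathcal F$.

### 3.2 Continuity and Smoothness

When discussing derivatives we take $\mathcal X\subseteq\mathbb R^d$. A function $u:\mathcal X\to\mathbb R$ is $C^k$ if there are continuous fields $\nabla^\ell u$ of $\ell$-linear forms, $0\le\ell\le k$, with $\nabla^0u=u$ and

$$\nabla^\ell u(y)-\nabla^\ell u(x)-\nabla^{\ell+1}u(x)[y-x]=o(\|y-x\|)\quad\text{as }y\to x\text{ in }\mathcal X, \tag{1}$$

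for all $x\in\mathcal X$ and $\ell<k$. Here $[y-x]$ denotes insertion into the first argument. This is the usual notion on open sets, and it is the one used in Equation (18) of Tahmasebi and Jegelka (2025). As the notation $\nabla^\ell u$ presupposes, $\mathcal X$ is assumed to be a set on which the derivatives at a point are determined by the nearby values of $u$. Open sets and their closures have this property.

The question is the following.

> For a fixed scheme $(\pi,S)$ and a base function $f$ of class $C^k$, when is $f\circ\pi$ of class $C^k$?

**Example 1 (Two tiles).** Let $G=\{\pm1\}$ act on $\mathbb R$, with $S=[0,\infty)$. Then $F$ equals $f(x)$ on $[0,\infty)$ and $f(-x)$ on $(-\infty,0]$. It is $C^k$ exactly when these two functions have the same derivatives up to order $k$ at the overlap $\{0\}$.

**Example 2 (A stray representative).** For the same action, take

$$S=\big([0,\infty)\setminus\{1\}\big)\cup\{-1\},\qquad f(x)=\begin{cases}(x+1)e^{1/x},&x<0,\\ 0,&x\ge0.\end{cases}$$

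The function $f$ is smooth and vanishes on $S$, so $F\equiv0$ is smooth. Yet $f'(-1)=e^{-1}\neq0$. Regularity of $F$ cannot constrain the derivative of $f$ at an isolated representative.

## 4 MAIN RESULTS

We recall the objects that appear in the two characterizations before stating them.

### 4.1 Preliminaries

**Definition 2** (Tahmasebi and Jegelka, 2025). Let $\mathcal B(x;\epsilon)$ be the open ball of radius $\epsilon$ about $x$. Set

$$\Pi(x):=\bigcap_{\epsilon>0}\overline{\pi(\mathcal B(x;\epsilon))},\qquad \Xi(x):=\{(g,\hat x)\in G\times\Pi(x):\hat x=gx\}.$$

A point $x\in S$ is *critical* if $\Pi(x)\ne\{x\}$.

Taking $\epsilon=1/n$ gives the equivalent description

$$\hat x\in\Pi(x)\iff \pi(y_n)\to\hat x\ \text{ for some sequence } y_n\to x. \tag{2}$$

### 4.2 Continuity Conditions

**Theorem 1 (Continuity).** *Let $f$ be continuous. Then $F$ is continuous if and only if $f(\hat x)=f(x)$ for every critical point $x$ and every $\hat x\in\Pi(x)$.*

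This is Theorem 1 of Tahmasebi and Jegelka (2025), under the weaker assumptions of Section 3.1. Appendix A contains the proof.

### 4.3 Smoothness Conditions

**Notation.** Now let $G$ be a finite group acting on $\mathcal X\subseteq\mathbb R^d$ by matrices, $gx=D(g)x$. Writing (1) at the points $gx,gy$ and evaluating on $gv_1,\dots,gv_\ell$ gives the chain rule

$$\nabla^\ell(u\circ g)(x)[v_1,\dots,v_\ell]=\nabla^\ell u(gx)[gv_1,\dots,gv_\ell]. \tag{3}$$

In vector notation, $\nabla^\ell(u\circ g)(x)=(D(g)^{\mathsf T})^{\otimes\ell}\,\nabla^\ell u(gx)$.

**Definition 3.** The set $S$ is *$k$-determining* if, whenever a $C^k$ function on $\mathcal X$ vanishes on $S$, so do its derivatives up to order $k$.

Every $S$ is $0$-determining. If $S\subseteq\overline{S^\circ}$, then $S$ is $k$-determining for every $k$, because the derivatives vanish on $S^\circ$ and are continuous.

**Theorem 2 (Smoothness).** *Let $f$ be $C^k$, and consider the condition*

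$$\nabla^\ell f(x)=(D(g)^{\mathsf T})^{\otimes\ell}\,\nabla^\ell f(\hat x)\quad\text{for all }x\in\partial S,\ (g,\hat x)\in\Xi(x),\ 0\le\ell\le k. \tag{4}$$

*(a) For every scheme, (4) holds if and only if $F$ is $C^k$ and $\nabla^\ell F=\nabla^\ell f$ on $S$ for all $\ell\le k$.*

*(b) If $S$ is $k$-determining, in particular if $S\subseteq\overline{S^\circ}$, then (4) holds if and only if $F$ is $C^k$.*

*(c) If $S$ is not $k$-determining, then the equivalence in (b) fails for some $C^k$ base function.*

Appendix B contains the proof.

**Remark 1 (Relation to the published statement).** Theorem 3 of Tahmasebi and Jegelka (2025) asserts the equivalence in (b) for faithful actions with $D(g)^{\mathsf T}=D(g)$. In that case (4) is their Equation (9). Their statement places no condition on $S$. Part (a) proves its sufficiency half in that full generality.

Its necessity half is false in that generality. Example 2 satisfies all their hypotheses and has $F\equiv0$. There $-1\in\partial S$ and $\pi(-1+1/n)\to1$, so $1\in\Pi(-1)$. Condition (4) then demands $f'(-1)=-f'(1)$, that is, $e^{-1}=0$. The argument in their Appendix C assumes that, for each $(g,\hat x)\in\Xi(x)$, the map $\pi$ coincides with $g$ on open sets arbitrarily close to $x$. In Example 2 this fails when $x=-1$ and $g$ is the identity. By part (c), our hypothesis on $S$ excludes only schemes for which the published equivalence is false.

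**Remark 2 (More groups).** A group of symmetric matrices is abelian, since $AB=(AB)^{\mathsf T}=BA$. The original hypothesis therefore excludes the permutation group on three or more coordinates, which Theorem 2 covers. The proof also applies unchanged to infinite groups of affine maps, with $D(g)$ the linear part, provided each point has a neighborhood that meets $g^{-1}\overline S$ for only finitely many $g$.

The exceptional schemes have a geometric description that does not depend on $k$.

**Proposition 1.** *Let $\mathcal X\subseteq\mathbb R^d$ be open and let $k\ge1$. Then $S$ fails to be $k$-determining if and only if some nonempty relatively open subset of $S$ lies in an embedded $C^1$ hypersurface.*

This is proved in Appendix C. Neither theorem depends on it.

## 5 EXAMPLES AND APPLICATIONS

Each scheme below satisfies $S\subseteq\overline{S^\circ}$, so Theorem 2(b) applies to any $C^k$ base function. Appendix B shows that $gx\in\Pi(x)$ exactly when $gx\in\overline S$, so the conditions can be read off from $\overline S$. Throughout, $\alpha$ ranges over multi-indices with $|\alpha|\le k$.

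### 5.1 Sort

Here $S=\{x\in\mathbb R^d:x_1\le\dots\le x_d\}$ is closed, so only permutations fixing $x$ occur in (4). They are generated by the adjacent transpositions $\tau_i=(i\ \ i{+}1)$ that fix $x$. Hence $F$ is $C^k$ if and only if

$$\partial^\alpha f(x)=\partial^{\tau_i\alpha}f(x)\quad\text{whenever }x\in S\text{ and }x_i=x_{i+1}.$$

For $k=1$ this is Equation (12) of Tahmasebi and Jegelka (2025).

### 5.2 Tori

Let $\mathbb Z^d$ act on $\mathbb R^d$ by translations, with $S=[0,1)^d$. Remark 2 applies. Two points of $[0,1]^d$ in the same orbit are linked by moves between opposite faces. Hence $F$ is $C^k$ if and only if

$$\partial^\alpha f(x)=\partial^\alpha f(x+e_i)\quad\text{whenever }x\in[0,1]^d\text{ and }x_i=0.$$

### 5.3 Permutation Invariance

For lexicographic sorting of the columns of $x\in\mathbb R^{d\times n}$, the set $\overline S$ consists of the matrices with nondecreasing first row. Hence $F$ is $C^k$ if and only if, at each such $x$, the functions $f$ and $f\circ\sigma$ have the same derivatives up to order $k$ for every column permutation $\sigma$ that preserves the first row of $x$.

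### 5.4 Sign Invariance

Let $\{\pm1\}$ act on $\mathbb R^d$, and let $\pi$ make the first nonzero coordinate positive. Then $\overline S=\{v:v_1\ge0\}$, and $F$ is $C^k$ if and only if

$$\partial^\alpha f(v)=(-1)^{|\alpha|}(\partial^\alpha f)(-v)\quad\text{whenever }v_1=0.$$

## 6 CONCLUSION AND FUTURE DIRECTIONS

The smoothness conditions of Tahmasebi and Jegelka (2025) say that the functions $f\circ g$ agree to order $k$ on the overlaps of a finite closed cover. In this form, sufficiency follows by gluing. Necessity follows from invariance, provided the values of $f$ on $S$ determine its derivatives there.

For compact groups of positive dimension, Theorem 1 still applies, but nearby points need not share a tile. Our argument does not address smoothness in that setting, where the regularity of $S$ itself should enter the answer.

## References

Adams, R. P. and Orbanz, P. (2023). Representing and learning functions invariant under crystallographic groups. *arXiv preprint arXiv:2306.05261*.

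Dym, N., Lawrence, H., and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. In *Int. Conference on Machine Learning (ICML)*.

Glaeser, G. (1958). Étude de quelques algèbres tayloriennes. *Journal d'Analyse Mathématique*, 6:1–124.

Izumi, S. (2003). Restrictions of smooth functions to a closed subset. *arXiv preprint math/0312226*.

Kaba, S.-O., Mondal, A. K., Zhang, Y., Bengio, Y., and Ravanbakhsh, S. (2023). Equivariance with learned canonicalization functions. In *Int. Conference on Machine Learning (ICML)*.

Kuntz, L. and Scholtes, S. (1994). Structural analysis of nonsmooth mappings, inverse functions, and metric projections. *Journal of Mathematical Analysis and Applications*, 188:346–386.

Munkres, J. R. (2000). *Topology*. Prentice Hall, second edition.

Puny, O., Atzmon, M., Smith, E. J., Misra, I., Grover, A., Ben-Hamu, H., and Lipman, Y. (2022). Frame averaging for invariant and equivariant network design. In *Int. Conference on Learning Representations (ICLR)*.

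Scholtes, S. (2012). *Introduction to Piecewise Differentiable Equations*. Springer.

Sverdlov, Y., Friedman, B., Hordan, S., and Dym, N. (2026). When and how to canonize: A generalization perspective. *arXiv preprint arXiv:2605.11008*.

Tahmasebi, B. and Jegelka, S. (2025). Regularity in canonicalized models: A theoretical perspective. In *Int. Conference on Artificial Intelligence and Statistics (AISTATS)*, PMLR 258:4789–4797.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89.

# Supplementary Materials

## A Proof of Theorem 1

*Proof.* Since $F$ is invariant and $G$ acts by homeomorphisms, $F$ is continuous if and only if it is continuous at each $x\in S$, where $F(x)=f(x)$. If $y_n\to x$, the points $\pi(y_n)$ lie in both $\overline S$ and $G\cdot\{x,y_1,y_2,\dots\}$, and one of these two sets is compact. So every sequence tending to $x$ has a subsequence along which $\pi$ converges, and continuity at $x$ can be tested on sequences of this kind alone. By (2) and the continuity of $f$, the limits of $F(y_n)=f(\pi(y_n))$ along such sequences are exactly the numbers $f(\hat x)$ with $\hat x\in\Pi(x)$. Hence $F$ is continuous at $x$ if and only if all these numbers equal $f(x)$, which is automatic when $x$ is not critical. $\square$

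## B Proof of Theorem 2

*Proof.* Put $T_g:=g^{-1}\overline S$ and $f_g:=f\circ g$. If $\pi(x)=gx$, then $x\in T_g$ and $F(x)=f_g(x)$. In particular, the closed tiles $T_g$ cover $\mathcal X$. Below, "derivatives" means those of orders $0,\dots,k$.

We have $gx\in\Pi(x)$ if and only if $x\in T_g$. Indeed, $\Pi(x)\subseteq\overline S$ by definition. Conversely, if $s_n\in S$ and $s_n\to gx$, then $y_n=g^{-1}s_n$ satisfies $y_n\to x$ and $\pi(y_n)=s_n\to gx$. By the chain rule (3), condition (4) therefore reads

$$\nabla^\ell f=\nabla^\ell f_g\quad\text{on }\partial S\cap T_g,\qquad g\in G,\ \ell\le k. \tag{5}$$

**Part 1 ((a), $\Longrightarrow$).** Assume (5). Then $f_g$ and $f_h$ have the same derivatives at any $x\in T_g\cap T_h$, for one of two reasons.

- Suppose $gx,hx\in S^\circ$. For $y$ near $x$, the points $gy$ and $hy$ lie in $S$ and in one orbit, so they coincide. Thus $f_g=f_h$ near $x$.
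- Otherwise one of the two points, say $hx$, lies in $\partial S$. Since $hx\in T_{gh^{-1}}$, the functions $f$ and $f_{gh^{-1}}$ have the same derivatives at $hx$ by (5). Composing both with $h$ gives the claim.

We may therefore define fields $F_0,\dots,F_k$ on $\mathcal X$ by

$$F_\ell:=\nabla^\ell f_g\quad\text{on }T_g.$$

Then $F_0=F$. Each $F_\ell$ is continuous, since it is continuous on each member of a finite closed cover.

Fix $x\in\mathcal X$ and $\ell<k$. The tiles that miss $x$ have a closed union, so every $y$ near $x$ lies in a tile that also contains $x$. Evaluating $F_\ell$ and $F_{\ell+1}$ on that tile gives

$$\begin{aligned}&\big\|F_\ell(y)-F_\ell(x)-F_{\ell+1}(x)[y-x]\big\|\\ &\qquad\le\max_{g:\,x\in T_g}\big\|\nabla^\ell f_g(y)-\nabla^\ell f_g(x)-\nabla^{\ell+1}f_g(x)[y-x]\big\|=o(\|y-x\|),\end{aligned}$$

because each of the finitely many $f_g$ is $C^k$. This is (1) for $F$. So $F$ is $C^k$ with $\nabla^\ell F=F_\ell$, and $F_\ell=\nabla^\ell f$ on the tile $\overline S$.

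**Part 2 ((a), $\Longleftarrow$).** By continuity, $\nabla^\ell F=\nabla^\ell f$ on $\overline S$. Composing with $g$ and using $F\circ g=F$ gives $\nabla^\ell F=\nabla^\ell f_g$ on $T_g$. Both identities hold on $\partial S\cap T_g$, which gives (5).

**Part 3 ((b) and (c)).** Suppose $S$ is $k$-determining and $F$ is $C^k$. The function $F-f$ vanishes on $S$, hence so do its derivatives. Thus (b) follows from (a).

If $S$ is not $k$-determining, choose a $C^k$ function $f$ that vanishes on $S$ while one of its derivatives does not. Then $F\equiv0$ is $C^k$, but (4) fails by (a). $\square$

## C Proof of Proposition 1

We use Whitney's extension theorem (Whitney, 1934) in the following form. Let $E\subseteq\mathbb R^d$ be compact, and let $(P_a)_{a\in E}$ be polynomials of degree at most $k$. Suppose that, for every $|\alpha|\le k$,

$$\partial^\alpha(P_a-P_b)(a)=o(\|a-b\|^{k-|\alpha|})\quad\text{uniformly for }a,b\in E\text{ as }\|a-b\|\to0. \tag{6}$$

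Then some $u\in C^k(\mathbb R^d)$ has $P_a$ as its Taylor polynomial of order $k$ at every $a\in E$.

*Proof.* **Part 1 ($\Longrightarrow$).** Let $u$ be a $C^k$ function that violates Definition 3, and let $\ell\ge1$ be the least order for which $\nabla^\ell u$ is not identically zero on $S$. Some partial derivative $w$ of $u$ of order $\ell-1$ is then $C^1$, vanishes on $S$, and has $\nabla w(p)\ne0$ at some $p\in S$. By the implicit function theorem, the zero set of $w$ is a $C^1$ hypersurface near $p$. It contains all points of $S$ near $p$.

**Part 2 ($\Longleftarrow$).** By hypothesis, there are a point $p\in S$, a closed ball $B\subseteq\mathcal X$ centered at $p$, and a $C^1$ function $w$ defined near $B$, such that $\nabla w(p)\neq0$ and $w=0$ on $E:=\overline{S\cap B}$. For $a\in E$, set $P_a(y):=\langle\nabla w(a),y-a\rangle^k$. Then

$$\partial^\alpha P_b(a)=\frac{k!}{(k-|\alpha|)!}\,\nabla w(b)^\alpha\,\langle\nabla w(b),a-b\rangle^{k-|\alpha|}.$$

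Since $w(a)=w(b)=0$ and $\nabla w$ is uniformly continuous on $B$, we have $\langle\nabla w(b),a-b\rangle=o(\|a-b\|)$ uniformly on $E$. This gives (6) for $|\alpha|<k$, where $\partial^\alpha P_a(a)=0$. For $|\alpha|=k$, condition (6) is the uniform continuity of $(\nabla w)^\alpha$ on $E$.

The resulting extension $u$ vanishes on $E$ and has $\nabla^ku(p)=k!\,\nabla w(p)^{\otimes k}\ne0$. Multiply $u$ by a smooth cutoff that is supported in $B$ and equals $1$ near $p$. The product vanishes on $S$ and has a nonzero $k$-th derivative at $p$, so $S$ is not $k$-determining. $\square$
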